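# Detecting Heterogeneity Within Latent Groups in Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much slope heterogeneity must remain inside $K$ latent groups before a panel of $N$ units and $T$ periods can reveal it. Group sizes and distances are unrestricted, so the units need not be classifiable. With error variance $\sigma^2$, the smallest detectable within-group variance is of order $\sigma^2N^{-1/(2K)}/(T\min\{K,\log N\})$, uniformly over $2\le K\le N^{1/4}$. With one regressor and $\log N\ll K=N^{o(1)}$, there is a sharp threshold at $\pi^2\sigma^2/(3T\log N)$. A single test attains both bounds. For a fixed number of sizeable groups whose centres are one standard error apart, it also attains the local rate available with known memberships. The results cover Gaussian panels of any length, and extend to errors with two moments when the panel is long relative to $\log N$.

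## 1 Introduction

Latent group models are a compromise between pooling a panel and fitting each unit separately; see, among others, Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016). They assume that members of a group share their coefficients exactly. Bonhomme, Lamadon and Manresa (2022) and Nishi (2026) study grouping when this is only an approximation.

Chrysikou and Kapetanios (2024), CK hereafter, write the slope of unit $i$ in group $k$ as $\beta_i=\alpha_k+\eta_i$ and test whether the $\eta_i$ vanish. Their tests use *k-means* residuals and rely on the groups being recovered under the null. They leave a growing number of groups for future work.

This raises a prior question: how large must the $\eta_i$ be for *any* test to find them? With observed groups, the answer is a variance of order $\sigma^2/(T\sqrt N)$; see Baraud (2002) and, for panels, Pesaran and Yamagata (2008). With latent groups, the null can place its centres so as to imitate a continuum of slopes. We determine how well it can do so.

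We obtain the minimax rate jointly in $N$, $T$ and $K$, and the exact constant when groups are numerous. We also show how separation between groups restores the classical rate, and construct one test that is optimal in all these cases.

In the panel literature, the test for the number of groups of Lu and Su (2017) also rests on consistent classification. The detection boundaries in arXiv:2510.22841 concern the null of one common slope. Akgun and Okui (2025) allow groups that are not separated, but test restrictions on the group coefficients.

The closest mathematical work concerns mixtures and super-resolution. Reading the order of a mixture from the rank of a moment matrix goes back to Lindsay (1989) and Dacunha-Castelle and Gassiat (1997). Liu and Zhang (2024) do so with Fourier moments, and give a resolution limit for finite mixtures in terms of their separation and weights. Our lower bound for small $K$ uses the moment matching of Heinrich and Kahn (2018) and Wu and Yang (2020), which already suggests the exponent for fixed $K$. Ma, Wu and Yang (2025) use trigonometric moment matrices to find the order of the number of atoms needed to approximate a Gaussian mixture. We also borrow the use of density theorems from Donoho (1992), and of Turán's inequality from Batenkov and Goldman (2021). To our knowledge, the boundary over unrestricted slopes, its dependence on $K$, and the sharp constant are new.

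Section 2 states the detection boundaries, Section 3 constructs the test, and Section 4 concludes. Proofs are in the Appendix.

#### Notation

We write $\|\cdot\|$ for Euclidean and Hilbert space norms, $d(x,A)$ for the distance from $x$ to a set $A$, and $x\wedge y=\min\{x,y\}$. The relation $\asymp$ means that a ratio is bounded away from zero and infinity for large $N$. The number of regressors $p$ and the level $a\in(0,1/2)$ are fixed. Constants $c,C$ depend only on these, unless stated otherwise. Limits are taken as $N\to\infty$.

## 2 Theoretical considerations

Consider the model

$$
y_{it}=\mu_i+\beta_i'x_{it}+\varepsilon_{it},\qquad \beta_i=\alpha_k+\eta_i\quad (i\in G_k),\tag{1}
$$

where $G_1,\dots,G_K$ is an unknown partition of the units. The slopes are arbitrary fixed vectors in $\mathbb R^p$. The smallest value of $N^{-1}\sum_i\|\eta_i\|^2$ over all representations (1) is the within-group variance

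$$
V_K(\beta)=\min_{|A|\le K}\frac1N\sum_{i=1}^N d(\beta_i,A)^2 .
$$

We test

$$
H_0:\ V_K(\beta)=0\qquad\text{against}\qquad H_1(v):\ V_K(\beta)\ge v .
$$

**Assumption 2.1.**

1. The regressors are non-random, and $T^{-1}\sum_t(x_{it}-\bar x_i)(x_{it}-\bar x_i)'=I_p$ for each $i$.
2. The errors are independent $N(0,\sigma^2)$, with $\sigma$ known.

Let $s=\sigma/\sqrt T$ be the standard error of the unit-by-unit estimator $\widetilde\beta_i$. With $Y_i=\widetilde\beta_i/s$ and $\theta_i=\beta_i/s$,

$$
Y_i=\theta_i+Z_i,\qquad Z_i\ \text{i.i.d. }N(0,I_p),\qquad V_K(\beta)=s^2V_K(\theta).\tag{2}
$$

**Remark 1.** The standardisation only fixes constants. Suppose the $Z_i$ have known covariances between $cI_p$ and $I_p$. Adding independent noise places this experiment between two rescaled versions of (2), so Theorem 1 below is unchanged. Unknown error laws are treated in Section 3.3.

**Definition 1.** The *detection boundary* $v^*$ is the infimum of the $v$ for which some test has size at most $a$ on $H_0$ and power at least $1-a$ throughout $H_1(v)$.

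**Theorem 1.** *Under Assumption 2.1, uniformly over $T$ and $2\le K\le N^{1/4}$,*

$$
v^*\asymp\frac{\sigma^2}{T}\,\frac{N^{-1/(2K)}}{K\wedge\log N}.
$$

**Remark 2.** At $K=1$ the formula gives the classical rate. For fixed $K$, halving it takes twice as many periods but $4^K$ times as many units. Once $K$ reaches $\log N$, further groups do not change its order.

**Theorem 2.** *Let Assumption 2.1 hold with $p=1$, $K/\log N\to\infty$ and $\log K/\log N\to0$. Then*

$$
v^*=(1+o(1))\,\frac{\pi^2}{3}\,\frac{\sigma^2}{T\log N}.
$$

**Remark 3.** The constant does not depend on $a$. Testing is therefore asymptotically powerless below the threshold and consistent above it. The proof shows that a grid of homogeneous groups with spacing just below $h=2\pi s/\sqrt{\log N}$ cannot be told from a continuum. Rounding the continuum to that grid leaves variance $h^2/12$, and no arrangement of slopes can conceal more.

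### 2.1 Separated groups

For $\Delta>0$, put $\Delta_1=\Delta\wedge1$. Let $\mathcal C(\Delta)$ be the class of slopes having a representation (1) with

$$
|G_k|\ge \frac N{2K},\qquad \|\alpha_k-\alpha_l\|\ge\Delta s\quad(k\ne l),\qquad \|\eta_i\|\le\frac{\Delta_1s}4 .
$$

Define $v^*(\Delta)$ as before, with size controlled on all of $H_0$ and power required on $H_1(v)\cap\mathcal C(\Delta)$.

**Theorem 3.** *Let Assumption 2.1 hold, let $K\ge2$ be fixed, and let $\Delta N^{1/(4K)}\to\infty$. With constants that may depend on $K$,*

$$
v^*(\Delta)\asymp\frac{\sigma^2}{T\sqrt N}\,\Delta_1^{-2(K-1)} .
$$

**Remark 4.** At $\Delta=1$, a positive fraction of units may be misclassified by every rule. The boundary nevertheless has the same order as with observed groups.

## 3 Heterogeneity inference

### 3.1 Tests based on k-means residuals

Let $p=1$ and fix $K\ge2$. With known variance, the first statistic of CK reduces to a multiple of $N\{V_K(Y)-1\}^2$. They study it for fixed distinct centres and $T\to\infty$. It cannot be recalibrated to attain Theorem 1.

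To see this, let $q_K<1$ be the optimal *k-means* risk of $N(0,1)$. At $\theta=0$ we have $V_K(Y)\to_Pq_K$ (Pollard, 1981). For $K$ equal groups at mutual distances at least $N$, we have $V_K(Y)\to_P1$. Any valid acceptance interval for $V_K(Y)$ must therefore eventually contain each compact subset of $(q_K,1)$.

Now draw the $\theta_i$ from $N(0,v/q_K)$, where $0<v<1-q_K$. Then $V_K(\theta)\to_Pv$ and $V_K(Y)\to_Pq_K+v$, so power tends to zero. For $K=2$, such tests miss within-group variances up to $(2/\pi)\sigma^2/T$, however large $N$ is.

### 3.2 A test that does not classify

We replace the *k-means* loss by a smooth loss that can be estimated without bias. Let $B=\{u\in\mathbb R^p:\|u\|\le1/2\}$ carry the uniform probability measure. For a bandwidth $\Omega>0$, define unit vectors of $L^2(B)$ by

$$
e_x(u)=\exp(\mathrm i\Omega x'u),\qquad x\in\mathbb R^p .
$$

For a finite set $A$, let $\Pi_A$ be the orthogonal projection on the span of $\{e_x:x\in A\}$. The loss

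$$
f_A(x)=\|(I-\Pi_A)e_x\|^2
$$

is non-negative and vanishes on $A$. Its average is

$$
\bar f_A=\frac1N\sum_if_A(\theta_i)=1-\operatorname{tr}(\Pi_AM).
$$

Here $M$ is the integral operator with kernel $\varphi(\Omega(u-w))$, and $\varphi(\omega)=N^{-1}\sum_ie^{\mathrm i\omega'\theta_i}$. Let $\widehat M$ be the operator obtained from the unbiased estimator

$$
\widehat\varphi(\omega)=e^{\|\omega\|^2/2}\,\frac1N\sum_ie^{\mathrm i\omega'Y_i}.
$$

Let $D$ be the $1-a/(2N)$ quantile of $\|Z_1\|$, and set

$$
\Omega^2=\max\Big\{1,\ K\wedge\log\frac{N}{K^3(\log N)^8}\Big\},\qquad
\delta=\Big(\frac{2Ke^{\Omega^2}}{aN}\Big)^{1/2}.\tag{3}
$$

The statistic is

$$
\widehat S=\inf\Big\{1-\operatorname{tr}(\Pi_A\widehat M):\ |A|\le K,\ \max_id(Y_i,A)\le D\Big\},\tag{4}
$$

with $\inf\varnothing=\infty$. The constraint involving $D$ guards against a few remote slopes, which a bounded loss would overlook.

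**Theorem 4.** *Under Assumption 2.1, the test that rejects when $\widehat S>\delta$ has size at most $a$ for every $N\ge2$. It attains the upper bounds in Theorems 1, 2 and 3.*

**Remark 5.** One may instead minimise over all projections of rank at most $K$, with no further constraint. This needs only the leading eigenvalues of $\widehat M$. The proofs of validity and of the upper bound in Theorem 3 apply to that version unchanged.

### 3.3 Errors of unknown distribution

**Assumption 3.1.** Each $\beta_i$ has $J$ unbiased estimators $\widetilde\beta_{i1},\dots,\widetilde\beta_{iJ}$, independent over both indices. They satisfy $\operatorname{Var}(\widetilde\beta_{ij})\preceq Js^2I_p$ for a known $s$, and $J/\log N\to\infty$.

**Remark 6.** Within estimators on $J$ disjoint blocks of periods are the leading example. Suppose the errors are independent and centred, with variances at most $\sigma^2$. If the block Gram matrices are uniformly $(1+o(1))(T/J)I_p$, one can take $s^2=(1+o(1))\sigma^2/T$.

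**Theorem 5.** *Under Assumption 3.1, a modification of (4) has size at most $a$ for large $N$. It attains the upper bounds in Theorems 1, 2 and 3, with $s^2$ in place of $\sigma^2/T$. Both statements are uniform over the error laws.*

## 4 Discussion

Theorems 1 and 2 limit what can be concluded when within-group homogeneity is not rejected. With many latent groups, a variance of order $\sigma^2/(T\log N)$ can remain, whichever test is used.

Several matters remain open. We have not found the constant for $p\ge2$, for $K=O(\log N)$, or for $K$ a power of $N$. We give no efficient algorithm for the constrained infimum in (4). Finally, the critical value (3) comes from Markov's inequality and would need sharpening for applied work.

# Appendix

## A Theoretical Appendix

Section A.1 proves the theorems. It uses lemmas that are stated in Section A.2 and proved in Section A.3. Throughout we work with $\theta=\beta/s$.

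### A.1 Proofs of main results

#### Proof of Theorems 1 and 2

The upper bounds follow from Theorem 4. For the lower bounds take $\mu_i=-\beta_i'\bar x_i$, so that $Y$ is sufficient. Place all slopes on the first axis, which reduces the problem to $p=1$.

Draw the $\theta_i$ independently from a law $P_0$ or from a law $P_1$. Let $p_0,p_1$ be the resulting densities of $Y_i$, and put $\chi^2=\int(p_0-p_1)^2/p_1$. The two sample laws are within total variation $\frac12(e^{N\chi^2}-1)^{1/2}$. This is at most $1/2-a$ when $N\chi^2\le c_a$, for a suitable $c_a>0$.

Suppose in addition that $H_0$ holds under $P_0$, and $H_1$ under $P_1$, with probability tending to one. Then the two maximal error probabilities of any test sum to at least $1/2+a-o(1)>2a$. We give two such pairs of laws.

*First pair.* Let $P_1$ be uniform on $[-R,R]$, with $R^2=cKN^{-1/(2K)}$. Take $P_0$ from Lemma A.1. Since $Q\le R^{2K}$ there, and $(2K)!\ge(2K/e)^{2K}$,

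$$
N\chi^2\le e^{3cK}(ce)^{2K}\le c_a
$$

for small $c$. Lemma A.2 then gives

$$
v^*/s^2\ge c'N^{-1/(2K)}/K.\tag{A.1}
$$

*Second pair.* Let $K/\log N\to\infty$, and fix $\epsilon,b>0$. Put

$$
\tau=\frac{b^2}{1+b^2},\qquad\omega^2=\frac{(1+\epsilon)\log N}{\tau},\qquad h=\frac{2\pi}\omega,
$$

$$
R=2b\sqrt{\log N}+h,\qquad L=h\lfloor K-1-2R/h\rfloor .
$$

Since $R/h=O(\log N)$, we have $L\sim Kh$. Let $P_1$ be the convolution of the uniform law on $[0,L]$ with $N(0,b^2)$. Its density $g$ is at most $1/L$.

Let $P_0$ put mass $hg(jh)$ at $jh$, for $j\in\mathbb Z$. These masses sum to one by Poisson summation, because the Fourier transform of $g$ vanishes at non-zero multiples of $\omega$. The interval $[-R,L+R]$ contains at most $K$ grid points. As $g$ has monotone tails, the mass outside it is at most $2\Pr(Z_1>2\sqrt{\log N})\le2N^{-2}$. Hence $H_0$ holds with probability tending to one.

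With $\phi$ the standard normal density, Poisson summation also gives

$$
p_0(y)=\sum_{n\in\mathbb Z}\int g(x)\phi(y-x)e^{\mathrm in\omega x}\,dx .
$$

The term $n=0$ is $p_1(y)$. As a function of $x$, the product $g(x)\phi(y-x)$ is a mixture of normal densities of variance $\tau$, with total mass $p_1(y)$. The $n$th term therefore has modulus at most $e^{-n^2\omega^2\tau/2}p_1(y)$. It follows that $\chi^2=O(N^{-1-\epsilon})$.

Lemma A.2 gives $v^*/s^2\ge(1-o(1))h^2/12$. Letting $\epsilon\downarrow0$ and $b\uparrow\infty$,

$$
v^*/s^2\ge(1-o(1))\,\pi^2/(3\log N).\tag{A.2}
$$

This is the lower bound in Theorem 2.

For Theorem 1, every sequence of pairs $(N,K)$ has a subsequence on which $K/\log N$ is bounded or tends to infinity. Apply (A.1) in the first case and (A.2) in the second. The ratio of $v^*$ to the stated rate thus cannot tend to zero along any sequence, which proves the uniform bound. ∎

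#### Proof of Theorem 3

The upper bound follows from Theorem 4. For the lower bound, put $\rho^2=cN^{-1/2}\Delta_1^{2-2K}$, which is $o(\Delta_1^2)$. Let $t_k=(k-\frac{K+1}2)\Delta$, and let $P_1$ be uniform on the $2K$ points $t_k\pm\rho$.

With probability tending to one, each point receives at least $N/(4K)$ units, and the slopes then lie in $\mathcal C(\Delta)$. Any centre is closer than $\rho$ to at most one of these points, so $V_K(\theta)\ge\rho^2/4$.

If $\Delta\le1$, apply Lemma A.1 with $R=K$. The polynomial $\prod_k(x-t_k)$ shows that $Q\le\rho^2(K\Delta)^{2K-2}$, so $N\chi^2\le C_Kc^2$.

If $\Delta>1$, let $P_0$ be uniform on the $t_k$. Apply Lemma A.1 with one atom to each pair $t_k\pm\rho$, after centring. Joint convexity of $\chi^2$ gives $N\chi^2\le CN\rho^4=Cc^2$.

In both cases a small $c$ completes the proof. ∎

#### Proof of Theorem 4

For $\|\omega\|\le\Omega$ we have $E|\widehat\varphi(\omega)-\varphi(\omega)|^2\le e^{\Omega^2}/N$. The Hilbert–Schmidt norm therefore satisfies $E\|\widehat M-M\|_{HS}^2\le e^{\Omega^2}/N$. By Markov's inequality and a union bound, the event

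$$
\mathcal E=\Big\{\sqrt K\,\|\widehat M-M\|_{HS}\le\delta,\quad\max_i\|Y_i-\theta_i\|\le D\Big\}
$$

has probability at least $1-a$. On $\mathcal E$, we have $|\operatorname{tr}\Pi(\widehat M-M)|\le\delta$ for every projection of rank at most $K$.

Under $H_0$, the set of distinct $\theta_i$ is admissible in (4) on $\mathcal E$, and has $\bar f_A=0$. Thus $\widehat S\le\delta$, which proves the size bound.

Now let $\theta$ be arbitrary, and suppose that $\mathcal E$ holds and the test accepts. For large $N$ there is then a set $A$ with

$$
|A|\le K,\qquad\bar f_A\le3\delta,\qquad\max_id(\theta_i,A)\le2\log N.\tag{A.3}
$$

It suffices to show that (A.3) forces $V_K(\theta)$ below the stated bounds. By passing to subsequences, we may assume that $K/\log N\to\kappa\in[0,\infty]$.

*Case $\kappa=0$.* Here $\Omega^2=K$ and $\bar f_A\le C^KN^{-1/2}$. Apply Lemma A.4(i) with $h^2=C_1N^{-1/(2K)}/\Omega^2$. This is allowed because $\Omega h\to0$. Since $(\Omega h)^{2K}=C_1^KN^{-1/2}$, a large $C_1$ gives

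$$
V_K(\theta)\le2h^2+N^{-1/2+o(1)}\le3h^2 .
$$

The last step uses $K\ge2$.

*Case $\kappa>0$.* Here $\Omega^2\asymp\log N$, the rate in Theorem 1 is of order $s^2/\log N$, and (3) gives $K\delta\le C(\log N)^{-4}$. Lemma A.4(ii) yields $V_K(\theta)=O(1/\log N)$.

In the setting of Theorem 2, $\Omega^2\sim\log N$. For each $\epsilon>0$, Lemma A.4(iii) yields

$$
V_K(\theta)\le(1+\epsilon)\frac{\pi^2}{3\Omega^2}+O\big((\log N)^{-2}\big).
$$

*Separated groups.* Let $x_k$ minimise $f_A$ among the $\theta_i$ with $i\in G_k$. Then $f_A(x_k)\le2K\bar f_A$. For $i\in G_k$, put $d_i=\|\theta_i-x_k\|\le\Delta_1/2$. All other distances among $\theta_i,x_1,\dots,x_K$ are at least $\Delta_1/2$. Lemma A.3(iii) therefore gives

$$
c_K\,d_i^2\,\Delta_1^{2K-2}\le f_A(\theta_i)+2K\bar f_A,
$$

which is trivial if $d_i=0$. Averaging over $i$ gives $V_K(\theta)\le C_KN^{-1/2}\Delta_1^{2-2K}$. ∎

#### Proof of Theorem 5

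We replace $Y_i$ by a robust pilot estimator and estimate a Taylor expansion around it without bias, in the manner of Koltchinskii and Li (2023). Put $X_{ij}=\widetilde\beta_{ij}/s$ and

$$
\epsilon=\max\{(2\log N/J)^{1/3},(\log N)^{-1/2}\},\qquad m=\lceil\epsilon^{-2}\log N\rceil,\qquad n=J-\lceil\epsilon J\rceil .
$$

Then $\epsilon\to0$. For large $N$ we have $m\le\epsilon J$ and $J/(n-m)\le1+3\epsilon$.

Divide the first $\lceil\epsilon J\rceil$ estimators of unit $i$ into $\lceil16\log N\rceil$ batches of nearly equal size. Let $Y_i$ be the coordinatewise median of the batch means. By the inequalities of Chebyshev and Hoeffding,

$$
\max_i\|Y_i-\theta_i\|\le D:=C\sqrt{\log N/\epsilon}=o(\log N)
$$

with probability at least $1-p/N$. We condition on pilots satisfying this bound.

Use the bandwidth $\Omega'=\Omega/\sqrt{1+3\epsilon}$, and fix $i$ and $\|\omega\|\le\Omega'$. The remaining $n$ variables $\xi_j=\omega'(X_{ij}-Y_i)$ are independent. They have mean $t=\omega'(\theta_i-Y_i)$ and variance at most $J\Omega'^2$. Let $U_k$ be the average of all products of $k$ distinct $\xi_j$, with $U_0=1$. Define $\widehat\varphi(\omega)$ as the average over units of

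$$
e^{\mathrm i\omega'Y_i}\sum_{k=0}^m\frac{\mathrm i^kU_k}{k!}
=e^{\mathrm i\omega'Y_i}\sum_{l=0}^m\frac{\mathrm i^lU_l^\circ}{l!}\,E_{m-l}(\mathrm it).
$$

Here $U^\circ_l$ is formed from the centred variables $\xi_j-t$, and $E_q$ is the Taylor polynomial of degree $q$ of the exponential. The identity follows from $U_k=\sum_l\binom klt^{k-l}U_l^\circ$.

The $U^\circ_l$ are orthogonal, and

$$
E|U_l^\circ|^2\le (J\Omega'^2)^l\Big/\binom nl\le l!\,\Omega^{2l}.
$$

Both $|t|$ and $\Omega^2$ are $o(m)$, and $|E_q(\mathrm it)-e^{\mathrm it}|\le|t|^{q+1}/(q+1)!$. The bias for each unit is thus at most $e^{-m}\le1/N$. Splitting the sum at $l=m/2$ bounds its variance by

$$
4e^{\Omega^2}+e^{2|t|}\sum_{l>m/2}\frac{\Omega^{2l}}{l!}=4e^{\Omega^2}+o(1).
$$

Hence $E|\widehat\varphi(\omega)-\varphi(\omega)|^2\le6e^{\Omega^2}/N$. The proof of Theorem 4 now applies with bandwidth $\Omega'\sim\Omega$ and critical value $\sqrt6\,\delta$. ∎

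### A.2 Auxiliary Lemmas

**Lemma A.1.** *Let $P_1$ be a mean-zero law on $[-R,R]$ with more than $K$ support points. Let $Q$ be the minimum of $\int q^2dP_1$ over monic polynomials $q$ of degree $K$. There is a law $P_0$ with $K$ atoms such that*

$$
\chi^2\le e^{3R^2}4^KQ^2/(2K)! .
$$

**Lemma A.2.** *Let the $\theta_i$ be i.i.d. on $\mathbb R$ with density at most $1/L$, and let $K\le N^{1/4}$. Then $V_K(\theta)\ge(1-o_P(1))L^2/(12K^2)$.*

For the next lemma, when $p=1$, measure length in units of $2\pi/\Omega$ and divide the line into half-open *cells* of length $m+1$. Call a set *$m$-sparse* if its points are at least $1/4$ apart and no cell contains more than $m$ of them.

**Lemma A.3.** *Let $\Pi$ be an orthogonal projection of rank at most $K$, and put $f(x)=\|(I-\Pi)e_x\|^2$. Let $x_0,\dots,x_K$ be pairwise at least $h>0$ apart. There are positive constants $c,C_0$ depending only on $p$, and $c_m$ depending only on $m$, such that:*

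*(i) If $\Omega h\ge C_0$, then $\max_jf(x_j)\ge c/K$.*

*(ii) If $p=1$ and the points are $m$-sparse, then $\max_jf(x_j)\ge c_m/K$.*

*(iii) For some $j$,*

$$
f(x_j)\ge C_0^{-K}\max\Big\{(1\wedge\Omega h)^{2K},\ \prod_{l\ne j}\Big(1\wedge\frac{\Omega\|x_j-x_l\|}K\Big)^2\Big\}.
$$

**Lemma A.4.** *Let $\Omega\ge1/2$, $|A|\le K$ and $\max_id(\theta_i,A)\le D_0$, where $D_0\ge1$.*

*(i) For $0<h\le1/\Omega$,*
$$V_K(\theta)\le h^2+C^K\bar f_A\{h^2(\Omega h)^{-2K}+D_0^2\}.$$

*(ii) For every $p$,*
$$V_K(\theta)\le C\Omega^{-2}+CK\bar f_AD_0^2.$$

*(iii) For $p=1$ and every $\epsilon>0$,*
$$V_K(\theta)\le(1+\epsilon)\frac{\pi^2}{3\Omega^2}+C_\epsilon K\bar f_AD_0^2.$$

### A.3 Proofs of auxiliary Lemmas

We use two classical results.

**Turán–Nazarov inequality** (Nazarov, 1993). Let $g(t)=\sum_{j=0}^Kb_je^{\mathrm i\lambda_jt}$ with real $\lambda_j$. Let $F$ be a subset of positive Lebesgue measure of an interval $I$. Then $\sup_I|g|\le(C|I|/|F|)^K\sup_F|g|$, with $C$ absolute.

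**Beurling–Kahane theorem** (Kahane, 1957; Beurling, 1989). Let $\Lambda\subset\mathbb R$ be uniformly separated, with $\limsup_{r\to\infty}\sup_x\#(\Lambda\cap[x,x+r])/r<1$. Then there is $c_\Lambda>0$ such that all finite sums satisfy

$$
\int_{-1/2}^{1/2}\Big|\sum_{\lambda\in\Lambda}b_\lambda e^{2\pi\mathrm i\lambda u}\Big|^2du\ge c_\Lambda\sum_\lambda|b_\lambda|^2 .
$$

#### Proof of Lemma A.1

Let $P_0$ be the $K$-point Gauss quadrature of $P_1$, and put $\gamma_j=\int x^jd(P_1-P_0)$. Then $\gamma_j=0$ for $j<2K$. The quadrature error for a smooth function $F$ is $QF^{(2K)}(\xi)/(2K)!$ for some $\xi\in[-R,R]$. Hence $|\gamma_{2K+n}|\le\binom{2K+n}{n}R^nQ$.

Jensen's inequality gives $p_1\ge e^{-R^2/2}\phi$. Expanding $(p_1-p_0)/\phi$ in Hermite polynomials,

$$
\chi^2\le e^{R^2/2}\sum_j\frac{\gamma_j^2}{j!}
\le\frac{e^{R^2/2}Q^2}{(2K)!}\sum_{n\ge0}\binom{2K+n}{n}\frac{R^{2n}}{n!}.
$$

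Bounding the binomial coefficient by $2^{2K+n}$ gives the result. ∎

#### Proof of Lemma A.2

Let $\zeta=O_P(N^{-1/2})$ be the uniform distance between the empirical and true distribution functions. For all $|A|\le K$ and $t>0$, the fraction of units within $t$ of $A$ is at most $2Kt/L+2K\zeta$. Therefore

$$
V_K(\theta)\ge\int_0^{L/(2K)}2t\Big(1-\frac{2Kt}L-2K\zeta\Big)dt=\frac{L^2}{12K^2}(1-6K\zeta).
$$

Since $K\zeta\to_P0$, the result follows. ∎

#### Proof of Lemma A.3

The $e_{x_j}$ are linearly independent, so some $g=\sum_jb_je_{x_j}$ has $\|g\|=1$ and $\Pi g=0$. Thus

$$
1=\|(I-\Pi)g\|\le\sum_j|b_j|\sqrt{f(x_j)}.\tag{A.4}
$$

By the Cauchy–Schwarz inequality, (i) and (ii) follow once $\sum_j|b_j|^2$ is bounded.

(i) We use Ingham's (1936) argument. Take a smooth $\psi\ge0$, supported in $B$, with mean one on $B$. Its Fourier transform decreases rapidly. If $\Omega h\ge C_p$ for a large $C_p\ge1$, then $\sum_{l\ne j}|\widehat\psi(\Omega(x_j-x_l))|\le1/2$ for each $j$. Consequently

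$$
\tfrac12\sum_j|b_j|^2\le\int_B\psi|g|^2\le C\|g\|^2.\tag{A.5}
$$

(ii) An $m$-sparse set has upper density at most $m/(m+1)<1$, so the Beurling–Kahane theorem applies. Its constant is uniform over finite $m$-sparse sets. Otherwise, take finite sets whose best constants tend to zero. Translate them by multiples of $m+1$ into mutually non-adjacent cells, which leaves these constants unchanged. Their union is $m$-sparse and contradicts the theorem.

(iii) The set $F=\{u\in B:|g(u)|\le\sqrt2\}$ has at least half the volume of $B$. Use polar coordinates about a maximiser of $|g|$ on $B$. Some segment of length one from that point meets $F$ in length at least $c$. The Turán–Nazarov inequality gives $\sup_B|g|\le C^K$. A second application, along lines through the origin, gives $\sup_{RB}|g|\le(CR)^K$ for $R\ge1$.

Apply (A.5) to $u\mapsto g(Ru)$, with $R=C_p/(1\wedge\Omega h)$. For every $j$, this yields

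$$
|b_j|\,(1\wedge\Omega h)^K\le C^K.\tag{A.6}
$$

Next fix $j$. For $l\ne j$, let $w_l$ point along $x_j-x_l$ and have length $\min\{1/(2K),\ \pi/(\Omega\|x_j-x_l\|)\}$. Consider the operator

$$
g(u)\mapsto\tfrac12\{g(u)-e^{-\mathrm i\Omega x_l'w_l}g(u+w_l)\}.
$$

It multiplies each $e_x$ by a scalar. That scalar is zero for $x=x_l$, and has modulus at least $1\wedge\Omega\|x_j-x_l\|/(2\pi K)$ for $x=x_j$. Apply all $K$ operators and evaluate at $u=0$. Only values of $g$ on $B$ enter, so

$$
|b_j|\prod_{l\ne j}\Big(1\wedge\frac{\Omega\|x_j-x_l\|}{K}\Big)\le(2\pi)^K\sup_B|g|\le C^K.\tag{A.7}
$$

By (A.4), some $j$ has $|b_j|\sqrt{f(x_j)}\ge1/(K+1)$. Combining this with (A.6) and (A.7), and taking $C_0\ge C_p$ large, proves (iii). ∎

#### Proof of Lemma A.4

Write $f=f_A$. In each part we cover a sublevel set $F$ of $f$ with at most $K$ new centres. Since $A\subset F$, every $\theta_i$ will lie within a constant multiple of $D_0$ of a new centre. Markov's inequality bounds the fraction of units outside $F$, and this gives the term in $D_0^2$.

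(i) Let $F$ consist of the points of $A\cup\{\theta_1,\dots,\theta_N\}$ at which $f<C_0^{-K}$. Put $b=C_0^{-K}(\Omega h)^{2K}$ and

$$
r(x)=\begin{cases}h,&f(x)<b,\\[2pt] Kh\,(f(x)/b)^{1/(2K)},&f(x)\ge b.\end{cases}
$$

Go through $F$ in increasing order of $f$. Keep $x$ if it is farther than $r(x)$ from all points already kept. Since $r$ is non-decreasing in $f$, each kept point $x$ is farther than $r(x)\ge h$ from every other kept point.

Suppose $K+1$ points are kept, and let $x_j$ be the one given by Lemma A.3(iii). Then $f(x_j)\ge b$, so

$$
f(x_j)=C_0^{-K}\big(\Omega r(x_j)/K\big)^{2K}.
$$

As $x_j\in F$, we have $\Omega r(x_j)/K<1$. The right side is therefore strictly below the product bound in Lemma A.3(iii), a contradiction.

Hence at most $K$ points are kept, and each $x\in F$ is within $r(x)$ of one of them. Points of $A$ have $r=h\le2$. The claim follows from $r(x)^2\le h^2\{1+K^2f(x)/b\}$.

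(ii) Let $F=\{f<c/K\}$. By Lemma A.3(i), a maximal $C_0/\Omega$-separated subset of $F$ has at most $K$ points. By maximality it covers $F$ within distance $C_0/\Omega$.

(iii) Measure length in units of $2\pi/\Omega$. Choose $m\ge3$ so that $\ell=(m+1)/(m-2)$ satisfies $\ell^2\le1+\epsilon$. Let $F=\{f<c_m/K\}$, and let $\Lambda$ be a maximal $m$-sparse subset of $F$. By Lemma A.3(ii), $|\Lambda|\le K$.

Call a cell *full* if it contains $m$ points of $\Lambda$. Let $U$ be uniform on $[0,\ell)$. In each full cell, replace these $m$ points by the two endpoints of the cell and the $m-2$ points of $U+\ell\mathbb Z$ that it contains. Keep the other points of $\Lambda$. This gives at most $K$ centres.

A point of a full cell is at least as close to these centres as to the whole grid $U+\ell\mathbb Z$. Its distance is at most $\ell/2$, and its expected squared distance is at most $\ell^2/12$.

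A point of $F$ in any other cell is within $1/4$ of a point of $\Lambda$, by maximality. If that point was replaced, an endpoint of its cell is at least as close. The squared distance is thus at most $1/16<\ell^2/12$.

For some value of $U$, the units in $F$ therefore contribute at most $\ell^2/12$ to the average squared distance. In the original units this is

$$
\frac{\ell^2}{12}\Big(\frac{2\pi}\Omega\Big)^2\le(1+\epsilon)\frac{\pi^2}{3\Omega^2},
$$

which proves (iii). ∎
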